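# Covert Learning in Polynomial Time: How to Hide Goldreich–Levin Queries from a Single Intermediary

Claude

*Autonomous unpublished manuscript*

## Abstract

A covert learner makes membership queries in view of an untrusted intermediary, who should gain no more than random examples would give it. Canetti and Karchmer (TCC 2021) introduced this model. Their main theorem states that, if LPN is sub-exponentially hard, one can covertly find the $1/\mathrm{poly}(n)$-heavy Fourier coefficients of degree $O(\log n)$, and hence learn decision trees with error $4\,\mathrm{opt}+\epsilon$.

We give covert and verifiable learners that run in polynomial time, handle every inverse-polynomial threshold, and have negligible leakage:

- With no hardness assumption, we find the heavy coefficients of *every degree*. Privacy is statistical. The intermediary may have unlimited running time and any polynomial amount of memory fixed in advance.
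- Against all polynomial-time intermediaries, we find the heavy coefficients of degree $O(\log n)$, under a new instance of the permuted codes assumption.
- In both settings we agnostically learn polynomial-size decision trees with the optimal error $\mathrm{opt}+\epsilon$.

The main tool is unconditional. For every constant $h$ we construct binary linear codes of length $q$ and dual distance $\Omega(\log^h q)$ that are list decodable in polynomial time from a $1/2-q^{-\Omega(1)}$ fraction of errors.

We also point out an error in the original LPN-based algorithm. We do not recover its guarantee under LPN.

## 1 Introduction

**A motivating scenario.** A chemist wants to know which features make a compound bind to a protein. All her assays go to one outside laboratory, which sees every compound and every result. The effects she is looking for are weak and involve many features at once, so she cannot find them efficiently by testing random compounds. She would like a plan of experiments with four properties:

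- *Learning*: the results yield a model as good as the best one in her chosen class.
- *Efficiency*: the cost is polynomial in the number of features and in the inverse strength of the effects.
- *Hiding*: the laboratory comes away with nothing more than it would get from assaying random compounds.
- *Verifiability*: false reports are unlikely to make her accept a poor model.

Canetti and Karchmer [CK21] formalized these goals as Covert Learning and Covert Verifiable Learning. Their central statement is a covert version of the Goldreich–Levin algorithm [GL89], from which their results on decision trees follow. It needs a sub-exponential hardness assumption, stops at logarithmic degree, and loses a factor of four in the error for trees. This work asks how far these restrictions can be lifted while the learner stays polynomial and the leakage stays negligible.

### 1.1 Our Contributions

We describe the models in Section 1.1.1, the results in Section 1.1.2, and the ideas behind them in Section 1.1.3.

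#### 1.1.1 Two Kinds of Intermediaries

We keep the simulation-based notion of privacy from [CK21] and apply it to two kinds of intermediaries. An *efficient* intermediary is the one considered there: it runs in polynomial time and may record everything. An *$S$-bounded* intermediary follows the bounded-storage model [Mau92]: it has unlimited computing power, but carries only $S$ bits from one query to the next. In both cases a single party sees every query and every response.

#### 1.1.2 Overview of Results

Our first result removes both the hardness assumption and the bound on the degree.

**Theorem 1.1.** *(Informal version of Theorems 2.10(a) and 3.1) For any $\tau\ge1/\mathrm{poly}(n)$ and $S\le\mathrm{poly}(n)$, a polynomial-time covert verifiable learner finds all Fourier coefficients of magnitude at least $\tau$ of an arbitrary Boolean function. It is statistically private and sound against $S$-bounded intermediaries.*

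The same algorithm, with different parameters, works in the original model.

**Theorem 1.2.** *(Informal version of Theorems 2.10(b) and 3.1) Under Assumption 2.9, a polynomial-time covert verifiable learner finds all $1/\mathrm{poly}(n)$-heavy coefficients of degree $O(\log n)$. It is private and sound against all efficient intermediaries.*

Both learners lead to decision tree learning with no multiplicative loss.

**Theorem 1.3.** *(Informal version of Theorems 2.13 and 3.1) In both settings, polynomial-size decision trees are covertly and verifiably learnable with error $\mathrm{opt}+\epsilon$ in polynomial time. In the first setting the trees may branch on arbitrary parities.*

All three results rest on the following construction.

**Theorem 1.4.** *(Informal version of Theorem 2.4) For every constant $h$ one can efficiently sample binary linear codes of length $q$ whose dual distance is $\Omega(\log^h q)$, except with negligible probability. They are list decodable in polynomial time from a $1/2-q^{-1/(400h)}$ fraction of adversarial errors.*

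| | Intermediary | Assumption | Degree | Error for trees |
|---|---|---|---|---|
| Stated in [CK21] | efficient | sub-exponential LPN | $O(\log n)$ | $4\,\mathrm{opt}+\epsilon$ |
| Theorems 1.1, 1.3 | $S$-bounded | none | any | $\mathrm{opt}+\epsilon$ |
| Theorems 1.2, 1.3 | efficient | Assumption 2.9 | $O(\log n)$ | $\mathrm{opt}+\epsilon$ |

**What is not proved.** Neither of our rows implies the first row. The second restricts the intermediary's memory, and the third uses an assumption that is new and is not known to follow from LPN. The proof given for the first row is incorrect (Appendix A), and we use no theorem of [CK21]. We leave open whether that row holds under LPN. The exponents in our running times are large constants.

#### 1.1.3 Algorithmic Ideas

**The obstacle.** Goldreich–Levin algorithms multiply the labels of $t$ queries whose sum is known, for instance a unit vector. If $t$ is constant, an intermediary who remembers $t$ random queries notices the relation with inverse-polynomial probability. If $t$ grows, a coefficient of size $\tau=1/\mathrm{poly}(n)$ contributes only $\tau^t=n^{-\omega(1)}$ to the product. We therefore need queries with no short linear relations, together with a decoder that does not multiply labels.

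**Queries from a code.** We let the columns of the query matrix be random codewords. If $f$ correlates with a parity, then the vector of labels correlates with a sum of columns, which is again a codeword. List decoding finds it. Large dual distance makes every small set of queries uniform.

**The code.** Codewords are polynomials whose exponents have widely separated binary digits, evaluated along a random curve. Such a polynomial has high degree. However, its high-degree part is a known function of a constant number of unknown low-degree polynomials. We run Welch–Berlekamp interpolation [WB86] with those unknowns as formal variables. A valuation argument then shows that they can take only a few values at each point, and Reed–Solomon list recovery finishes the decoding.

**Hiding the code.** Against bounded memory, we place each query among uniformly random decoys. Against bounded time, we permute the queries and add noise.

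### 1.2 Applications

One motivation in [CK21] is the study of monitors that watch the queries to a prediction service in order to detect model extraction. Consider a monitor that expects uniform queries and keeps a running summary of fixed polynomial size. Our results show, with no assumption, that it cannot detect the extraction of a decision tree with more than negligible advantage. Given our exponents, this is a limitation in principle and not a practical attack.

### 1.3 Related Work

#### 1.3.1 Covert Learning

The model of [CK21] builds on cryptographic sensing [IKOS19] and PAC verification [GRSY21]. From [CK21] we take the definitions, the idea of masking queries with noisy codewords, and the random alternation of learning and testing phases.

The closest unconditional result is due to Holmgren and Jawale [HJ23]. They split Goldreich–Levin queries among $t$ servers so that any $t-1$ of them see uniform queries, at a cost exponential in $t$. Our queries are $\log^h n$-wise uniform at polynomial cost, and we send all of them to one party. Anand et al. [ACKM25] obtain unconditional results in other, mostly quantum, oracle models.

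#### 1.3.2 Decodable Codes with Large Dual Distance

Kopparty, Shaltiel and Silbak [KSS19] construct binary codes with polynomial dual distance that are list decodable from a $1/2-o(1)$ fraction of errors. Kopparty [Kop26] decodes dual BCH codes from a constant fraction of errors. Our dual distance is smaller than theirs, but we decode at an advantage that is inverse polynomial in the length. We know of no published family that does so in polynomial time with unbounded dual distance.

Kopparty's treatment of high-degree trace polynomials was the starting point for our decoder. Interpolation with variables for unknown auxiliary quantities appears in the hidden-derivative method of Brakensiek et al. [BCP+26]. Exponents with separated digits come from the classical BCH codes of relative distance close to $1/2$. Mao [Mao26] obtains polylogarithmic dual distance by randomly puncturing a subcode of a Reed–Muller code. The problem of sampling such objects with negligible error was studied for graphs in [AK19].

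#### 1.3.3 Other Related Work

**Pseudorandom codes.** Hiding a code by permutation and noise was proposed by Christ and Gunn [CG24] and studied by Christ et al. [CGG+25].

**Bounded storage.** Our decoy lemma combines a standard entropy argument [NZ96] with truncated inclusion–exclusion [EGL+98]. It resembles lifting with the index gadget [GPW17].

**Agnostic learning.** Gopalan, Kalai and Klivans [GKK08] learn decision trees with error $\mathrm{opt}+\epsilon$, without privacy, by convex optimization over polynomials of small spectral norm. Section 2.6 adapts their idea so that a single list of coefficients suffices.

## 2 Covert Learning

This section treats intermediaries who only observe. After the definitions we prove the decoy lemma as a warm-up. We then construct the code and use it to learn Fourier coefficients and decision trees.

### 2.1 Preliminaries

A concept is a function $f:\{0,1\}^n\to\{-1,1\}$. A random example is $(x,f(x))$ for uniform $x$. We write $\langle f,g\rangle=\mathbb E_x[f(x)g(x)]$, $\chi_k(x)=(-1)^{k\cdot x}$ and $\hat f(k)=\langle f,\chi_k\rangle$. The degree $|k|$ is the Hamming weight of $k$. Logarithms are binary. The parameters $1/\tau$, $1/\epsilon$, $\log(1/\delta)$, $s$ and $S$ are always bounded by polynomials in $n$.

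Random variables are *$D$-wise uniform* if any $D$ of them are independent and uniform. A binary linear code has *dual distance greater than $D$* if no nonempty set of at most $D$ coordinates sums to zero in every codeword. In that case the coordinates of a random codeword are $D$-wise uniform. The published results that we use are stated in Appendix B.

### 2.2 Definition of Covert Learning

**Definition 2.1.** *An intermediary receives the pairs $(x,f(x))$ for the learner's queries one at a time. It forwards a label after each, and outputs a string at the end. It is passive if it always forwards $f(x)$.*

- *It is efficient if it is a polynomial-size circuit. In this case, as in [CK21], $f$ is also efficiently computable.*
- *It is $S$-bounded if it keeps an $S$-bit state between queries and computes its output from the final state. Each step is an arbitrary randomized map, which may depend on $f$ and on the step number.*

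**Definition 2.2. Covert Learning.** *A learner is covert for a task, against a class of intermediaries, if the following hold for every concept.*

- *Completeness. Given true labels, it solves the task with probability at least $1-\delta$.*
- *Privacy. For every passive intermediary in the class, a simulator reproduces its output from random examples and the number of queries. The simulator runs in polynomial time with black-box access to the intermediary. The two outputs are computationally indistinguishable for efficient intermediaries, and at negligible statistical distance for $S$-bounded ones.*

An efficient intermediary may output the whole transcript, so the first case is the privacy requirement of [CK21, Definition 2.7]. Our queries are non-adaptive and depend only on the numerical parameters. They therefore hide the learner's choice of hypothesis class as well.

### 2.3 A Warm-Up: Hiding Queries Among Decoys

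To *pad* a sequence $v_1,\dots,v_N\in\{0,1\}^n$ by a factor $m$, replace each $v_i$ by a batch of $m$ strings. The batch has $v_i$ at a uniformly random position and fresh uniform strings elsewhere.

**Lemma 2.3.** *Let $v_1,\dots,v_N$ be $D$-wise uniform, where $4\mid D$, and pad them by $m=16(S+n)N^2$. Run an $S$-bounded machine, from any initial state, either on the padded sequence or on $Nm$ independent uniform strings. The two final states are at statistical distance at most $N2^{-n}+4\cdot2^{-D}$.*

*Proof.* Fix the machine's coins. A *path* is the sequence of its states at the ends of the batches. A given path occurs exactly when, for each $i$, batch $i$ lies in a certain set $A_i$. Let $\omega_i$ be the density of $A_i$. On uniform input the path has probability $\prod_i\omega_i$.

Call the path *typical* if every $\omega_i\ge2^{-S-n}$. Each state has at most $2^S$ successors, so on uniform input the path is atypical with probability at most $N2^{-n}$.

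Fix a typical path and put
$$\rho_i(v)=\Pr[\text{batch }i\in A_i\mid v_i=v]/\omega_i .$$
The batches are independent given the $v_i$. So on the padded sequence the path has probability $\big(\prod_i\omega_i\big)\,\mathbb E\prod_i\rho_i(v_i)$. It suffices to show that this expectation is at least $1-4\cdot2^{-D}$.

The function $\rho_i$ is the density, relative to uniform, of a random entry of a uniform element of $A_i$. A uniform element of $A_i$ has entropy at least $mn-(S+n)$. By subadditivity and concavity, a random entry has entropy at least $n-(S+n)/m$. By Pinsker's inequality, its statistical distance $\gamma_i$ from uniform is at most $1/(4N)$.

Let $\alpha_i=(1-\rho_i(v_i))_+\in[0,1]$ and $\beta_i=(\rho_i(v_i)-1)_+$. Then $\rho_i(v_i)=(1-\alpha_i)+\beta_i$ and $\mathbb E\alpha_i=\mathbb E\beta_i=\gamma_i$. Put $p=D/2-1$, which is odd, and write $\beta_U=\prod_{i\in U}\beta_i$, and likewise $\alpha_V$ and $\gamma_U$. Dropping nonnegative terms and applying the Bonferroni inequality gives
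$$\prod_i\rho_i(v_i)\ \ge\ \sum_{|U|\le p}\beta_U\prod_{i\notin U}(1-\alpha_i)\ \ge\sum_{\substack{|U|,|V|\le p\\ U\cap V=\emptyset}}(-1)^{|V|}\beta_U\alpha_V .$$

Each term on the right involves at most $D$ of the $v_i$, so its expectation is $(-1)^{|V|}\gamma_U\gamma_V$. Summed over *all* disjoint $U,V$, these numbers give $\prod_i(1+\gamma_i-\gamma_i)=1$. Since $\sum_i\gamma_i\le1/4$, the omitted terms have total absolute value at most
$$2e^{1/4}\sum_{j>p}\frac{4^{-j}}{j!}\le2e^{1/2}4^{-p-1}\le4\cdot2^{-D}.\qquad\square$$

### 2.4 A Code with Large Dual Distance and an Efficient List Decoder

**Theorem 2.4.** *Fix an integer $h\ge1$. For all sufficiently large integers $g$, put $G=2^g$, $q=G^{400h}$ and $D=(100g)^h$. In time $\mathrm{poly}(q)$ one can sample a binary linear code $C$ of length $q$, containing the all-ones word, with the following properties.*

1. *Except with probability $q^{-\omega(1)}$, the dual distance of $C$ exceeds $D$.*
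2. *For every outcome of the sampling, a $\mathrm{poly}(q)$-time algorithm lists all codewords that agree with a given word in at least $(1/2+1/G)q$ positions.*

We give the construction and then prove the two properties in turn.

#### 2.4.1 The Construction

Put $K=13$, $w=100g$ and $b=4hw$, so that $q=2^b$ and $D=w^h$. Call $I\subseteq\{0,\dots,b-1\}$ *separated* if any two of its elements are at cyclic distance at least $w$ modulo $b$. Let $\mathcal P\subseteq\mathbb F_q[X_1,\dots,X_K]$ be the span of all monomials
$$\prod_{i\in I}X_{l_i}^{2^i},\qquad I\text{ separated},\quad l_i\in[K].$$
We call $I$ the set of *positions* of the monomial. It may be empty. There are at most $(1+Kb)^{4h}$ such monomials.

For a tuple $\varphi=(\varphi_1,\dots,\varphi_K)$ of polynomials in $\mathbb F_q[x]$, and the trace $\mathrm{Tr}:\mathbb F_q\to\mathbb F_2$, define
$$C=\big\{\,(\mathrm{Tr}\,P(\varphi(a)))_{a\in\mathbb F_q}\ :\ P\in\mathcal P\,\big\}.$$
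This is a linear code containing the all-ones word. It remains to choose $\varphi$. Its first three coordinates will exclude very short relations with certainty, and the other ten will exclude longer relations with high probability.

**The first three coordinates.** For $t\ge5$, consider the affine space of triples $\psi$ of polynomials of degree at most $t$ over $\overline{\mathbb F}_2$. Call $\psi$ *bad* if either of the following holds:

- its three derivatives are linearly dependent;
- for some $1\le L\le t$ and distinct $a_1,\dots,a_L\in\overline{\mathbb F}_2$, the vectors $\psi(a_i)$ span an $\mathbb F_2$-space of dimension at most $L/2$.

The bad triples form a constructible set of positive codimension. Indeed, the first condition is closed and fails for $(x,x^3,x^5)$. For the second, fix $L$ and one of the finitely many spaces of $\mathbb F_2$-relations of dimension at least $L/2$. For given $a_1,\dots,a_L$, these relations impose at least $3L/2$ independent linear conditions on $\psi$, while the $a_i$ contribute only $L$ dimensions.

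By Fact B.3 we can compute from $t$ a nonzero polynomial $\Phi_t$ over $\mathbb F_2$ that vanishes on all bad triples. Run the computation of $\Phi_5,\Phi_6,\dots$ for $w$ steps in total, writing exponents in unary. Let $t\le w$ be the last index completed. Then $t\to\infty$ as $g\to\infty$, and $\deg\Phi_t\le w<q$. Choose the coefficients of $(\varphi_1,\varphi_2,\varphi_3)$ in $\mathbb F_q$ one at a time, keeping $\Phi_t$ nonzero. The resulting triple is not bad.

**The other ten coordinates.** For $4\le l\le13$, let $\varphi_l$ be $x^{2(D+l)+1}$ plus an independent uniform polynomial of degree less than $D$.

Comparing degrees shows that $\varphi_1',\dots,\varphi_K'$ are always linearly independent. Every $\varphi_l$ has degree at most $\lambda=2D+27$. We take $g$ large enough that $\lambda\le G/8$.

#### 2.4.2 Dual Distance

**Proposition 2.5.** *The dual distance of $C$ exceeds $D$, except with probability at most $2q^{-t-1}$.*

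*Proof.* Suppose the coordinates in $\Omega\subseteq\mathbb F_q$ sum to zero in every codeword, where $1\le L=|\Omega|\le D$. Since $\mathcal P$ is an $\mathbb F_q$-space, $\sum_{a\in\Omega}P(\varphi(a))=0$ for all $P\in\mathcal P$.

Define windows $I_j=[2jw,(2j+1)w)$ for $0\le j<h$. Let $\mathcal U$ be any space spanned by monomials that have at most one position in each window and none elsewhere. If $P,P'\in\mathcal U$ then $P\cdot(P')^{\sqrt q}\in\mathcal P$, because the second factor has its positions shifted by $b/2$.

Let $\mathcal U_\Omega\subseteq\mathbb F_q^\Omega$ consist of the evaluations of $\mathcal U$ at the points $\varphi(a)$, $a\in\Omega$. It is orthogonal to its image under $z\mapsto z^{\sqrt q}$, which has the same dimension. Hence
$$\dim\mathcal U_\Omega\le L/2.\tag{1}$$

*Case $L\le t$.* Let $\mathcal U$ be spanned by $X_l^{2^i}$ for $l\le3$ and $i<w$. On an $\mathbb F_2$-subspace of $\mathbb F_q$ of dimension at most $w$, every $\mathbb F_2$-linear function has the form $\sum_{i<w}\beta_ix^{2^i}$, since Moore matrices of independent elements are invertible. So $\mathcal U_\Omega$ contains every $\mathbb F_2$-linear function of $(\varphi_1(a),\varphi_2(a),\varphi_3(a))$. By (1) these vectors span at most $L/2$ dimensions over $\mathbb F_2$. The triple is not bad, so this case cannot occur.

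*Case $L>t$.* Let $\mathcal V\subseteq\mathbb F_q[x]$ be spanned by the monomials $x^{2^{i_0}+\dots+2^{i_{h-1}}}$ with $i_j\in I_j$. It has dimension $D$, and its members have degree less than $\sqrt q$. Let $\mathcal U$ be spanned by the polynomials $v(X_l)$ with $v\in\mathcal V$ and $l\ge4$.

Fix $\Omega$ and an order on it. The values $\varphi_l(a)$, for $l\ge4$ and $a\in\Omega$, are independent and uniform. Call $a$ *old* if evaluation at $\varphi(a)$, as a functional on $\mathcal U$, lies in the span of the earlier evaluations.

Condition on the values at the earlier points. There are fewer than $D$ such points. So for each $l\ge4$ some nonzero $v_l\in\mathcal V$ vanishes at $\varphi_l(a')$ for all earlier $a'$. If $a$ is old, then $v_l(\varphi_l(a))=0$ for all ten indices $l$. This has conditional probability at most $(q^{-1/2})^{10}=q^{-5}$.

Inequality (1) requires at least $L/2$ old points, so it has probability at most $2^Lq^{-5L/2}$. A union bound over at most $q^L$ sets gives at most $q^{-L}$. Summing over $L>t$ completes the proof. □

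#### 2.4.3 List Decoding

**Proof idea.** Lemma 2.6 expresses a codeword through low-degree polynomials $T,H_1,\dots,H_K$ that satisfy a quadratic identity. Interpolation expresses $T$ as a rational function of $H$, which turns the identity into an equation in $H$ alone. One equation in $K$ unknowns would not normally suffice. Here, however, $H$ is constant to very high order at every point, so the equation splits into many. Lemma 2.7 shows that together they have few solutions.

Put
$$\mu=2g,\qquad M=2^\mu=G^2,\qquad E=2^{w-\mu}=G^{98},\qquad \Delta=G^5 .$$
For variables $Y=(Y_1,\dots,Y_K)$ define the known polynomials
$$Z(x,Y)=\sum_{j=0}^{\mu-1}\Big(\sum_l\varphi_l(x)^{q/M}Y_l\Big)^{2^j},\qquad W(x,Y)=\sum_l\Big(\varphi_l(x)^{q/M}Y_l+\varphi_l(x)Y_l^M\Big).$$

**Lemma 2.6.** *For every $c\in C$ there are $T,H_1,\dots,H_K\in\mathbb F_q[x]$ such that:*

1. *$\deg T\le q/(8G)$ and $\deg H_l\le q/G^{101}$;*
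2. *$H_l(a+u)\equiv H_l(a)\pmod{u^E}$ for every $a\in\mathbb F_q$;*
3. *$c(a)=T(a)+Z(a,H(a))$ for every $a\in\mathbb F_q$;*
4. *$T^2+T=W(x,H(x))$ in $\mathbb F_q[x]$.*

*Proof.* As an operation on functions on $\mathbb F_q^K$, squaring shifts the positions of a monomial cyclically by one. This preserves separation. Hence $c=P\circ\varphi$ for some $P\in\mathcal P$ with values in $\mathbb F_2$. The individual degrees of $P$ are below $q$. So the identity of functions $P^2=P$ says that shifting a monomial squares its coefficient.

A separated set contains at most one of the top $\mu$ positions. Write $P=\tilde T+\sum_{j<\mu}P_j$, where $P_j$ collects the monomials with position $b-\mu+j$. Then $P_0=\sum_lX_l^{q/M}\tilde H_l$, and by separation all positions in $\tilde H_l$ lie in $[w-\mu,\ b-\mu-w]$. Shifting by $j<\mu$ maps the monomials of $P_0$ onto those of $P_j$ without wrapping around. Hence $P_j=P_0^{2^j}$.

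Set $T=\tilde T\circ\varphi$ and $H_l=\tilde H_l\circ\varphi$. This gives item 3. Item 2 holds because $H_l$ is a polynomial in $x^E$. Item 1 holds because $\deg T\le\lambda2^{b-\mu}$, $\deg H_l\le\lambda2^{b-\mu-w+1}$ and $\lambda\le G/8$.

Finally, $P^2+P=0$ on $\mathbb F_q^K$ gives $\tilde T^2+\tilde T=P_0+P_0^M$ there, and $X_l^q=X_l$ there. So the two sides of item 4 agree on $\mathbb F_q$. Both have degree less than $q$, so they are equal. □

**Lemma 2.7.** *Let $A,B\in\mathbb F_q[x,Y]$ have total degree at most $\Delta$ in $Y$, and put $Q=A^2+AB+WB^2$. For every $a\in\mathbb F_q$, at most $G^{78}$ points $y\in\mathbb F_q^K$ satisfy*
$$B(a,y)\ne0\qquad\text{and}\qquad Q(a+u,y)\equiv0\pmod{u^E}.\tag{2}$$

*Proof.* The congruence defines an algebraic set $V\subseteq\overline{\mathbb F}_2^{\,K}$ by equations of degree at most $3\Delta$. By Fact B.2, the degrees of its irreducible components sum to at most $\Lambda=(3\Delta)^K\le G^{78}$. It suffices to show that every solution of (2) is an isolated point of $V$.

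Suppose a solution lies on a component of positive dimension. Cutting by general hyperplanes through that solution gives an irreducible affine curve $\Gamma\subseteq V$, of degree at most $\Lambda$, on which $B_0=B(a,Y)$ is not identically zero. Let $F$ be the function field of $\Gamma$, and regard the $Y_l$ as elements of $F$.

Choose a place $v$ of $F$ at which some coordinate has a pole, and let $e=\max_l(-v(Y_l))\ge1$. Define $|z|=2^{-v(z)/e}$, so that $\max_l|Y_l|=2$. The function $B_0$ has at most $\Delta\Lambda$ poles, counted with multiplicity, and equally many zeros. Hence $|B_0|\ge2^{-\Delta\Lambda}$.

Substitute $x=a+u$. Extend the absolute value to $F(u)$ by the Gauss norm $|\sum_jz_ju^j|=\max_j|z_j|2^{-j}$, which is multiplicative and ultrametric. Since $\Gamma\subseteq V$, we have
$$|Q|\le2^{3\Delta-E},\qquad |B|\ge2^{-\Delta\Lambda},\qquad |W|\le2^M .$$
Let $U=A/B$. As $E\ge3\Delta+2\Delta\Lambda$,
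$$|U^2+U+W|=|Q|/|B|^2\le1 .$$
This forces $|U|\le2^{M/2}$, since otherwise the term $U^2$ would dominate.

The derivation $\partial=u\,d/du$ does not increase the norm of a polynomial. By the quotient rule, the same holds for rational functions. In characteristic two $\partial(U^2)=0$, so
$$|\partial W|\le\max(1,|\partial U|)\le2^{M/2}.$$

On the other hand $q/M$ is even, so $\partial W=\sum_lu\varphi_l'(a+u)Y_l^M$. The polynomials $u\varphi_l'(a+u)$ are linearly independent over the constants and have degree at most $\lambda$. Thus each $Y_l^M$ is a constant linear combination of the coefficients of $\partial W$. One of those coefficients therefore has absolute value at least $2^M$. This gives $|\partial W|\ge2^{M-\lambda}>2^{M/2}$, a contradiction. □

**Proposition 2.8.** *Given $r:\mathbb F_q\to\mathbb F_2$, all codewords that agree with $r$ in at least $(1/2+1/G)q$ positions can be listed in time $\mathrm{poly}(q)$.*

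*Proof.* *Interpolation.* We look for $A,B\in\mathbb F_q[x,Y]$, not both zero, such that
$$A(a,Y)=B(a,Y)\,\big(r(a)+Z(a,Y)\big)\quad\text{in }\mathbb F_q[Y],\text{ for every }a\in\mathbb F_q.\tag{3}$$
Both have degree at most $N_x=q/2+q/(4G)$ in $x$. In each $Y_l$, the degree of $B$ is less than $G^4$ and the degree of $A$ is less than $G^4+M$.

This is a homogeneous linear system with $q(G^4+M)^K$ equations and $(N_x+1)\big(G^{4K}+(G^4+M)^K\big)$ unknowns. Put $\rho=(1+G^{-2})^K\le1+1/G$. There are more unknowns than equations, because $\rho/(1+\rho)\le1/2+1/(4G)$. So we can compute a nonzero solution. Its total degree in $Y$ is at most $\Delta$.

*An identity for each nearby codeword.* Let $c$ have the required agreement, and take $T,H$ from Lemma 2.6. For a multi-index $\kappa$, let $A_\kappa,B_\kappa$ be the Hasse derivatives with respect to $Y$. By Taylor expansion around $H(x)$, the pair $(A_\kappa(x,H),B_\kappa(x,H))$ is nonzero for some $\kappa$. Choose such a $\kappa$ of least total order.

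Differentiate (3) and substitute $Y=H(a)$. By minimality, the lower-order terms in the product rule vanish. This leaves
$$A_\kappa(a,H(a))=B_\kappa(a,H(a))\,\big(r(a)+Z(a,H(a))\big).$$
Wherever $r(a)=c(a)$, the last factor equals $T(a)$. So $A_\kappa(x,H)+B_\kappa(x,H)T$ has at least $q/2+q/G$ roots. Its degree is at most
$$N_x+\Delta q/G^{101}+q/(8G)\le q/2+q/(2G).$$
Hence $A_\kappa(x,H)=B_\kappa(x,H)T$.

In particular $B_\kappa(x,H)\ne0$. Its degree is at most $3q/4$, so it is nonzero at $q/4$ or more points $a$. Put $Q_\kappa=A_\kappa^2+A_\kappa B_\kappa+WB_\kappa^2$. Item 4 of Lemma 2.6 gives $Q_\kappa(x,H(x))=0$. Item 2 then gives $Q_\kappa(a+u,H(a))\equiv0\pmod{u^E}$ for every $a$. Thus, for at least $q/4$ points $a$, the value $H(a)$ satisfies (2) for the pair $(A_\kappa,B_\kappa)$.

*Recovery.* For each of the at most $\Delta^K$ choices of $\kappa$, do the following.

1. For each $a$, find all solutions $y$ of (2) by searching $\mathbb F_q^K$. By Lemma 2.7 this gives at most $qG^{78}$ pairs $(a,y)$ in total.
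2. For each $l$, list the polynomials of degree at most $q/G^{101}$ that pass through at least $q/4$ of the pairs $(a,y_l)$. Fact B.1 applies, since $q/4>\sqrt{qG^{78}\cdot q/G^{101}}$.
3. For each tuple $H$ from these $K$ lists, solve $T^2+T=W(x,H)$. This equation is $\mathbb F_2$-linear in $T$ and has at most two solutions. Form the word $a\mapsto T(a)+Z(a,H(a))$, and keep it if it lies in $C$ and has the required agreement.

For the right $\kappa$ this procedure finds $c$. Since $K$ is constant, the time is polynomial in $q$. □

*Proof of Theorem 2.4.* Combine Propositions 2.5 and 2.8, recalling that $t\to\infty$. □

### 2.5 Covert Learning of Heavy Fourier Coefficients

#### 2.5.1 Our Task

A *$(\tau,d)$-list* for $f$ is a set of vectors of degree at most $d$, each with an estimate of $\hat f(k)$ accurate to within $\tau/4$. It must contain every $k$ with $|k|\le d$ and $|\hat f(k)|\ge\tau$, and no $k$ with $|\hat f(k)|<\tau/2$. The task in [CK21] further restricts $k$ to a secret set of variables. A learner does this privately, by discarding entries.

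Against efficient intermediaries, and only there, we need the following.

**Assumption 2.9.** *There are constants $h\ge2$ and $0<\eta<1/2$ for which the following holds. Sample $C$ as in Theorem 2.4, a uniform bijection $\pi:[q]\to\mathbb F_q$, independent uniform codewords $c_1,\dots,c_G$, and independent Bernoulli$(\eta)$ bits $e_{ij}$. Then circuits of size $\mathrm{poly}(q)$ have negligible advantage in distinguishing the $q\times G$ matrix $(c_j(\pi(i))+e_{ij})$ from a uniform matrix.*

**Discussion.** This is the permuted codes assumption of [CGG+25, Definition 3.1] for our code, without the alphabet permutations, which are immaterial for binary codes. Their general conjecture concerns polynomial dual distance and does not cover our case.

Every fixed parity of the entries has bias at most $(1-2\eta)^D+q^{-\omega(1)}$, which is negligible. However, Mao's rank test [Mao26] shows that polylogarithmic dual distance is not sufficient in general. We expect that test to apply to our code when $\eta$ is small. The assumption is intended for large $\eta$, and our learner allows any constant below $1/2$.

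#### 2.5.2 The Construction

We use two settings of the parameters.

- **Setting (a), against $S$-bounded intermediaries:** $h=2$, $\eta=0$, $d=n$ and $m=16(S+n)q^2$.
- **Setting (b), against efficient intermediaries:** $h$ and $\eta$ from Assumption 2.9, $d=O(\log n)$ and $m=1$.

Put $\theta=\tau(1-2\eta)^d$. Let $G$ be the least power of two that is at least $\max(n,8/\theta)$ and large enough for Theorem 2.4. In both settings $q=\mathrm{poly}(n,1/\tau)$.

Fix disjoint sets $J_1,\dots,J_n\subseteq[q]$, each of size $\sqrt q$. Let $z_i$ be the $j$-th unit vector if $i\in J_j$, and zero if $i$ lies in none of these sets. These shifts let the learner read off the bits of $k$ once it has found the corresponding codeword.

> **Algorithm 1: one round**
>
> 1. Sample $C$, a uniform bijection $\pi:[q]\to\mathbb F_q$, and independent uniform codewords $c_1,\dots,c_n\in C$.
> 2. For $i\in[q]$, draw $e_i\in\{0,1\}^n$ with independent Bernoulli$(\eta)$ entries. Set $x_i=(c_1(\pi(i)),\dots,c_n(\pi(i)))+e_i+z_i$.
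> 3. Pad $x_1,\dots,x_q$ by a factor $m$ and query the resulting sequence. Let $y_i$ be the label returned for $x_i$.
> 4. List decode the word $r$ defined by $(-1)^{r(\pi(i))}=y_i$.
> 5. For each listed codeword $c$, output the candidate $k$ that has $k_j=1$ exactly when $\sum_{i\in J_j}y_i(-1)^{c(\pi(i))}<0$.

The learner runs $\lceil\log(2/\delta)\rceil$ independent rounds. It then uses a predetermined number of fresh uniform queries to estimate all candidates of degree at most $d$ to within $\tau/4$, with total failure probability $\delta/2$. It keeps those whose estimate has magnitude at least $3\tau/4$.

**Theorem 2.10.** *This learner runs in polynomial time and outputs a $(\tau,d)$-list with probability at least $1-\delta$.*

- *(a) In setting (a), where $d=n$, it is covert against $S$-bounded intermediaries. Its running time is $\mathrm{poly}(n,1/\tau,S,\log(1/\delta))$.*
- *(b) In setting (b), where $d=O(\log n)$, it is covert against efficient intermediaries under Assumption 2.9.*

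The learner need not store the decoys, so its working memory depends on $S$ only through a few counters. We prove completeness first and privacy second.

**Proposition 2.11.** *Given true labels, with probability at least $1/2$ one round outputs every $k$ with $|k|\le d$ and $|\hat f(k)|\ge\tau$.*

*Proof.* Condition on $\pi$ and on a code of dual distance greater than $D$. Fix such a $k$. Let $c^*=\sum_jk_jc_j$, plus the all-ones word if $\hat f(k)<0$. Then
$$\xi_i:=y_i(-1)^{c^*(\pi(i))}=\mathrm{sign}(\hat f(k))\,f(x_i)\chi_k(x_i)\,\chi_k(e_i)\,\chi_k(z_i).$$
The pairs $(x_i,e_i)$ are pairwise independent, and $x_i$ is uniform and independent of $e_i$. So the $\xi_i$ are pairwise independent signs with means $\beta\chi_k(z_i)$, where
$$\beta=|\hat f(k)|(1-2\eta)^{|k|}\ge\theta\ge8/G .$$

The sets $J_j$ cover at most a quarter of $[q]$, so the average of all the $\xi_i$ has mean at least $4/G$. By Chebyshev's inequality it is at least $2/G$, except with probability $G^2/q$. In that event step 4 lists $c^*$.

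The average over $J_j$ has mean $(-1)^{k_j}\beta$. It has the same sign as its mean, except with probability $G^2/\sqrt q$. If all $n$ signs are right, step 5 outputs $k$.

By Parseval's identity there are at most $G^2$ vectors $k$ to consider. Including the failure of Proposition 2.5, the total failure probability is at most $(n+1)G^4/\sqrt q+2/q<1/2$. □

**Proposition 2.12.** *In setting (a), replacing the queries of one round by independent uniform queries changes the final state of an $S$-bounded machine by a negligible statistical distance. In setting (b), under Assumption 2.9, the two sequences of queries are computationally indistinguishable.*

*Proof.* In setting (a), the dual distance exceeds $D$ except with negligible probability. The $x_i$ are then $D$-wise uniform. We have $4\mid D$ and $D\ge\log^2n$, so the bound $q2^{-n}+4\cdot2^{-D}$ from Lemma 2.3 is negligible.

In setting (b), the query matrix consists of $n\le G$ columns of the matrix in Assumption 2.9, plus a fixed matrix. Also $n\le q\le\mathrm{poly}(n)$, so the claim follows. □

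*Proof of Theorem 2.10.* Completeness follows from Proposition 2.11 and Hoeffding's inequality. The simulator runs the intermediary on as many random examples as the learner makes queries. The rounds are independent and there are polynomially many of them. So we may replace them by uniform queries one at a time, using Proposition 2.12. In setting (b) this reduction samples the other rounds itself and computes the labels with the circuit for $f$. □

### 2.6 Covert Learning of Decision Trees with Optimal Error

Write $\mathrm{err}(t)=\Pr_x[t(x)\ne f(x)]$.

**Theorem 2.13.** *In either setting of Theorem 2.10, a polynomial-time covert learner outputs, with probability at least $1-\delta$, a hypothesis of error at most $\min_t\mathrm{err}(t)+\epsilon$. The minimum is over decision trees with at most $s$ leaves. In setting (a) it may be taken over all Boolean $t$ with $\sum_k|\hat t(k)|\le s$, which includes parity decision trees with $s$ leaves.*

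As in [CK21], the hypothesis is the sign of a sparse polynomial and need not be a tree.

*Proof.* We obtain excess error $5\epsilon$, after which $\epsilon$ can be rescaled. The indicator of a leaf has spectral norm at most one, so a tree or parity tree with $s$ leaves has spectral norm at most $s$. In setting (b), take $d=\lceil\log(s/\epsilon)\rceil$ and cut the best tree at depth $d$. This changes its error by at most $\epsilon$. In both settings it now suffices to compete with a Boolean function $t$ in
$$\mathcal K=\mathrm{conv}\{\pm s\chi_k:|k|\le d\}.$$

Obtain an $(\epsilon/s,d)$-list, and let $\tilde f$ be the polynomial whose coefficients are its estimates. The coefficients of $f$ and $\tilde f$ of degree at most $d$ differ by at most $\epsilon/s$. Therefore
$$|\langle f-\tilde f,P\rangle|\le\epsilon\qquad\text{for all }P\in\mathcal K.\tag{4}$$

Let $\psi(z)=(|z|-1)_+^2/(4\epsilon)$. This function is convex, its derivative is $1/(2\epsilon)$-Lipschitz, and $(|z|-1)_+\le\psi(z)+\epsilon$. We maximize the concave function
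$$\Psi(P)=\langle\tilde f,P\rangle-\mathbb E_x\,\psi(P(x))$$
over $\mathcal K$ by the Frank–Wolfe method [FW56], starting from $P=0$.

The gradient $\nabla=\tilde f-\psi'(P)$ is a polynomially bounded function that the learner can evaluate without querying $f$. By Fact B.4 it can find a vertex $V$ of $\mathcal K$ that maximizes $\langle\nabla,V\rangle$ to within $\epsilon$. It then moves to $P'=P+\gamma(V-P)$, where $\gamma=\epsilon^2/s^2$. Smoothness and concavity give
$$\Psi(P')\ge\Psi(P)+\gamma\langle\nabla,V-P\rangle-\gamma^2s^2/\epsilon\ge\Psi(P)+\gamma\big(\Psi(t)-\Psi(P)\big)-2\gamma\epsilon .$$
The initial gap $\Psi(t)-\Psi(0)$ is at most $2$. So after $\lceil\gamma^{-1}\ln(2/\epsilon)\rceil$ steps we have $\Psi(P)\ge\Psi(t)-3\epsilon$.

Let $\bar P$ be $P$ clipped to $[-1,1]$. Using (4) twice, and $\psi(t)=0$,
$$\langle f,\bar P\rangle\ge\langle f,P\rangle-\mathbb E(|P|-1)_+\ge\Psi(P)-2\epsilon\ge\langle f,t\rangle-6\epsilon .$$
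For $z$ uniform in $[-1,1]$, the mean of $\mathrm{sign}(P(x)-z)$ is $\bar P(x)$. Hence some threshold $z$ has error at most $\mathrm{err}(t)+3\epsilon$.

The thresholds of $P$ form a class of VC dimension at most one. Minimizing the empirical error on polynomially many fresh uniform queries therefore loses at most another $\epsilon$. We divide the failure probability $\delta$ among the randomized steps. The only queries beyond those of Theorem 2.10 are uniform, so privacy is preserved. □

## 3 Covert Verifiable Learning

We now let the intermediary change the labels that it forwards.

### 3.1 Definition of Covert Verifiable Learning

We use the intermediate model of [CK21]. The learner holds a polynomial-size set $\mathcal E$ of correctly labeled random examples, hidden from the intermediary during the interaction, and it may reject. We require:

- *Completeness.* With a passive intermediary, the learner accepts and solves the task with probability at least $1-\delta$.
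- *Soundness.* With any intermediary in the class, the probability that the learner accepts an incorrect output is at most $\delta+\mathrm{negl}(n)$.
- *Privacy.* The joint distribution of $\mathcal E$ and the intermediary's output can be simulated from $\mathcal E$ and further random examples, in the sense of Definition 2.2.

Soundness bounds a joint probability, as in [GRSY21]. The definition in [CK21] conditions on acceptance. That form is too strong for protocols that test at random, since an intermediary who always lies is accepted whenever no test takes place.

### 3.2 Making the Learners Verifiable

Put $R=\lceil\log(4/\delta)\rceil$. In setting (a), choose the padding factor for memory $S+R$.

> **Algorithm 2: verifiable learning**
>
> 1. Run $R$ phases, and toss a private fair coin for each.
>    - On heads (a *learning phase*), run $\lceil\log(4R/\delta)\rceil$ rounds of Algorithm 1.
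>    - On tails (a *test phase*), query the same number of unused points of $\mathcal E$.
> 2. After the last phase, reject if any label in a test phase was wrong.
> 3. Otherwise pool all candidates. Carry out the remaining steps of Section 2.5 or 2.6 privately, with unused examples from $\mathcal E$ in place of uniform queries.

**Theorem 3.1.** *In both settings, Algorithm 2 is a polynomial-time covert verifiable learner for the tasks of Theorems 2.10 and 2.13. Setting (a) needs no assumption, and setting (b) needs Assumption 2.9.*

*Proof.* The list decoder runs in polynomial time on every word, so false labels do not affect efficiency.

*Privacy.* The simulator tosses the coins itself. It gives the intermediary examples from $\mathcal E$ in test phases and fresh examples in learning phases. Fix $\mathcal E$ and the coins. The real and simulated executions then differ only in the rounds of Algorithm 1, and Proposition 2.12 replaces these one at a time. The queries do not depend on the forwarded labels, so this argument applies to active intermediaries too.

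*Soundness.* Let $\sigma\in\{0,1\}^R$ record the phases in which the intermediary changed some label. Let $\mathsf{Bad}$ be the event that these are exactly the learning phases. In the simulated execution the intermediary's view is independent of the coins, so $\mathsf{Bad}$ has probability $2^{-R}$.

The string $\sigma$ can be computed alongside the intermediary. This takes $R$ more bits of memory in setting (a), and the circuit for $f$ in setting (b). The privacy argument, applied to the enlarged machine, gives $\Pr[\mathsf{Bad}]\le\delta/4+\mathrm{negl}(n)$ in the real execution.

If the learner accepts and $\mathsf{Bad}$ does not occur, then some learning phase had all its labels intact. By Proposition 2.11 and a union bound, except with probability $\delta/4$, every learning phase would find all the required vectors if given true labels. Outside these two events the pooled candidates contain all the required vectors. Step 3 uses only correct examples that are independent of the candidates, and we run it with failure probability $\delta/2$.

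*Completeness.* A passive intermediary is never rejected. For such an intermediary, $\mathsf{Bad}$ means that there was no learning phase, which has probability $2^{-R}\le\delta/4$. The same count gives failure probability at most $\delta$. □

## Appendices

### A More on Related Work: the LPN-Based Algorithm

We explain why we do not build on [CK21, Theorem 2.26]. The discussion refers to the version of June 8, 2021.

In Algorithm 4 there, each query has its own mask $\mathbf R_is_i+e_i$, as the privacy proof requires. Here $s_i\ne0$ and $\mathbf R_i=\mathbf U\mathbf U'$, for fresh uniform matrices of sizes $n\times\ell$ and $\ell\times n$ with $\ell=\Theta(\log^2n)$. Except with probability $2^{-\ell}$ we have $\mathbf U's_i\ne0$. In that event the masked query is uniform, even given $s_i$, $e_i$ and the unmasked query.

The decoding steps use neither $\mathbf R_i$ nor the masked query. Up to negligible statistical error, they therefore see the labels as independent signs of mean $\mathbb E f$, independent of all their other inputs. So the output has essentially the same distribution for every nonconstant parity $f$. The output is a list of polynomial size, so it contains a random parity of degree $\lfloor\log n\rfloor$ with only negligible probability.

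The step of the analysis that fails is in Lemma 2.31. It uses $\mathbb E[\chi_{s_i}(r)]\ge1/(6n)$ for uniform $r$, but this expectation is zero because $s_i\ne0$. This refutes the algorithm. It does not show that covert learning from LPN is impossible.

### B Standard Results Used

**Fact B.1. List recovery** [GS99]. *Given $N$ distinct pairs in $\mathbb F_q^2$ and integers $k\ge1$ and $t>\sqrt{kN}$, one can list in time $\mathrm{poly}(N,q)$ all polynomials of degree at most $k$ that pass through at least $t$ of the pairs. Different pairs may share their first coordinate.*

**Fact B.2. Bézout inequality** [HS80, Hei83]. *Suppose an algebraic set in $K$-dimensional affine space over an algebraically closed field is defined by any number of polynomials of degree at most $\Delta$, where $\Delta\ge1$. Then the degrees of its irreducible components sum to at most $\Delta^K$. Intersecting an algebraic set with a hyperplane does not increase this sum.*

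**Fact B.3. Elimination** [Hei83]. *A projection of a constructible set over $\overline{\mathbb F}_2$ that is defined over $\mathbb F_2$ is again such a set. Its dimension is no larger, and a quantifier-free description of it can be computed. In particular, if it has positive codimension, one can compute a nonzero polynomial over $\mathbb F_2$ that vanishes on it.*

**Fact B.4. Goldreich–Levin algorithm** [GL89, KM93]. *Given query access to $F:\{0,1\}^n\to[-1,1]$, one can list all $k$ with $|\hat F(k)|\ge\gamma$, and estimate every listed coefficient to within $\gamma$. The algorithm runs in time $\mathrm{poly}(n,1/\gamma,\log(1/\delta))$ and succeeds with probability at least $1-\delta$.*
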